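# Split Frequencies of Randomly Weighted Forests Detect Pure Interactions in Short-Memory Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy trees score one feature at a time, and with independent observations they miss pure interactions in high dimension. We show that geometrically decaying serial dependence can reveal such interactions to a forest, although the forest never reads the time order. We study Random Forests by Random Weights (RF-RW) with $T$ observations and $p$ features, where $\log T\lesssim\log p\le T^{1/20}$. The forest has at least $p$ trees, uses balanced splits, and tries a fixed proportion, less than one, of the features at each node. A fixed number of features are informative. The others form independent groups of bounded size and share one geometrically mixing law, with dependence strongest at lag one.

We prove that an informative feature satisfying an explicit lag-one inequality is split polynomially more often than the average feature. The inequality holds for every bounded sparse regression function when the features are independent refresh chains, and for products of any fixed number of independent Gaussian autoregressions with a common positive coefficient. In both models, voting over such forests recovers the informative features once $T\ge(\log p)^{22}$, at cost $O(p^2T\log^2T)$. For refresh chains, a refitted forest is then uniformly consistent for every nonconstant sparse Lipschitz function. In the parity model the effect disappears if the observations are independent and, at any fixed depth, if the weights are removed.

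## 1 Introduction

In a nonlinear time series, the effect of one predictor often depends on the state of others. A variable may raise the response in one regime and lower it in another, and so have no marginal association with it. When there are many candidate predictors, such pure interactions are hard to locate, since an exhaustive search for $s$ interacting features among $p$ examines about $p^s$ subsets.

Random Forests (RF; Breiman, 2001) are widely used in this setting, and serial dependence is usually treated as an obstacle for them. Davis & Nielsen (2020) and Chen et al. (2024) omit the bootstrap, Goehry et al. (2023) resample blocks, and Saha et al. (2023) decorrelate the data first. Zhang et al. (2025) propose RF-RW, in which each tree sees the whole series under fresh independent weights, as in the Bayesian forests of Taddy et al. (2015). Their aim is to retain the serial dependence while keeping the trees diverse. Their theorems, however, apply equally to independent data and to constant weights. This leaves open whether a forest can gain anything from the dependence, and whether the weights play a part.

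High-dimensional consistency results for greedy forests rely on marginal signal (Wager & Walther, 2015; Chi et al., 2022) or on additivity (Klusowski & Tian, 2024). Zhang et al. (2025) likewise require every informative feature to reduce the population variance in every rectangle. For independent data some such restriction is necessary. Tan et al. (2024) prove that greedy trees and forests need exponentially many observations to estimate a parity of binary features.

Learning theory shows that dependence can help an algorithm built to exploit it. Sparse Boolean functions can be learned efficiently from a random walk on the hypercube (Bshouty et al., 2005; Arpe & Mossel, 2008). The closest work to ours is that of Cornacchia et al. (2026), who identify a second-moment effect that separates relevant from irrelevant coordinates. They expose it to gradient descent through a loss that compares consecutive observations, and they prove that large-batch noisy gradient descent with a convex pointwise loss lacks this advantage. These positive results all use the order of the observations. A forest minimizes a pointwise loss over the full sample, and its law is unchanged when the observations are shuffled.

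In this paper we prove that RF-RW nevertheless exploits serial dependence. Under Assumption 3.1, a feature with a positive lag-one contrast has split frequency at least $p^{-1+\delta}$, while the average over features is $O(p^{-1}\log T)$. No marginal signal is needed. The conclusion holds with high probability for the single observed series, and it extends to the ordinary bootstrap. For independent refresh chains with any fixed positive autocorrelation, the contrast is positive for every feature on which the regression function depends. In that model we obtain exact variable selection and, after refitting, uniform consistency for sparse Lipschitz functions with interactions of any fixed order. We also show, for parities, that both the dependence and the weights are needed at fixed depth. To our knowledge these are the first such guarantees for greedy forests.

Section 2 describes the forest and the selection rule. Section 3 gives the assumptions and results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

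## 2 Random Forests by Random Weights and split frequencies

We observe $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$ for $t=1,\dots,T$. Each of $B$ trees draws its own i.i.d. weights $\omega_1,\dots,\omega_T$, independently of the data. At each node $A$, it draws a fresh uniform set of $m_{\rm try}$ candidate features.

A split has left child $L=A\cap\{x^{(i)}\le c\}$, with $c$ placed at an observed value. It is *admissible* if each child contains at least $k$ observations and at least a fraction $\xi\in(0,1/2)$ of those in $A$. This is the balance requirement of Zhang et al. (2025). Write $W_A=\sum_{X_t\in A}\omega_t$ and $S_A=\sum_{X_t\in A}\omega_tY_t$. The split reduces the weighted sum of squares by the *gain*
$$
\mathcal I=\frac{W_A}{W_LW_{A\setminus L}}\Big(S_L-\frac{W_L}{W_A}S_A\Big)^2, \tag{2.1}
$$
which is zero if a child has no weight.

The tree takes the admissible candidate split with the largest gain. Ties between features are broken at random, and ties within a feature by the smallest threshold. A node with no admissible candidate split is a leaf and predicts $S_A/W_A$. The forest averages these predictions.

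We measure the use of feature $j$ by its *split frequency*
$$
\mathcal S_j=\frac1B\sum_{\text{trees}}\ \sum_{\text{nodes }A\text{ split on }j}\frac{\#A}{T},
$$
where $\#A$ is the number of observations in $A$. No tree is deeper than $\xi^{-1}\log T$, so
$$
\sum_{j=1}^p\mathcal S_j\le\xi^{-1}\log T. \tag{2.2}
$$
For exact selection we take a vote, in the spirit of stability selection (Meinshausen & Bühlmann, 2010).

**Algorithm 1 (Selection by split frequency).**

1. Put $M=\lceil\log p\rceil$ and $n=\lfloor T/(2M)\rfloor$. Take $M$ segments of length $n$, separated by gaps of length $n$.
2. Fit RF-RW to each segment, with $B=p$ and $k=o(n)$.
3. Return the set $\hat Q$ of features for which $\mathcal S_j\ge(\log p)^3/p$ in at least half of the segments.

The algorithm takes $O(p^2T\log^2T)$ operations.

## 3 Theoretical properties

### 3.1 Transformation of the features

Split frequencies are invariant under increasing transformations of the features. We therefore assume continuous marginals and take each feature to be uniform on $[0,1]$. Define the standardized indicator
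$$
g_c(z)=\frac{I(z\le c)-c}{\{c(1-c)\}^{1/2}}.
$$
For a stationary series $(U_t)$ with uniform marginal, let $\rho_h(c)=\mathbb E\,g_c(U_0)g_c(U_h)$, and let $r_h$ be the maximal correlation between $U_0$ and $U_h$.

### 3.2 Assumptions

Let $Q$ be the set of informative features, of fixed size $s$. We call $([X_t]_Q,Y_t)_t$ the *core*.

**Assumption 3.1.**

(i) (Core). The core is stationary and ergodic, with a law that does not depend on $T$. Moreover $\operatorname{var}(Y_0)>0$ and $\mathbb EY_0^8<\infty$.

(ii) (Uninformative features). The other features form groups of bounded size. The groups and the core are mutually independent. Each of these features has the law of a fixed stationary series $(U_t)$, which is geometrically $\beta$-mixing and has $\sum_hr_h<\infty$.

(iii) (Persistence). $\varrho:=\inf_{\xi\le c\le1-\xi}\{\rho_1(c)-\sup_{h\ge2}\rho_h(c)\}>0$.

(iv) (Weights). The weights have a fixed nonnegative sub-exponential law with mean $1$ and variance $v>0$.

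(v) (Dimensions). For some $a_0>0$, $a_0\log T\le\log p\le T^{1/20}$. Moreover $m_{\rm try}/p\to\kappa\in(0,1)$ and $k=o(T)$.

Part (i) imposes no regression structure, so the core may contain lags of the response. Part (ii) allows several lags of each uninformative series. Parts (iv) and (v) cover exponential weights with the default $m_{\rm try}=p/3$.

Two examples satisfy (ii) and (iii). One is a Gaussian AR(1) series with coefficient in $(0,1)$. The other is the *refresh chain* with parameter $\rho\in(0,1)$, which keeps its previous value with probability $\rho$ and otherwise takes a new uniform value (cf. Jacobs & Lewis, 1983). It has $\rho_h(c)=r_h=\rho^{|h|}$.

### 3.3 Split frequency of informative features

Fix $j\in Q$. Put $R_t=(Y_t-\mathbb EY_0)/\operatorname{var}(Y_0)^{1/2}$ and $G_t=g_{1/2}(X_t^{(j)})\in\{-1,1\}$. The *lag-one contrast* of feature $j$ is
$$
\Delta_j=\mathbb E(R_0R_1G_0G_1)-\max_{\xi\le c\le1-\xi}\{\rho_1(c)\,\mathbb E(R_0R_1)\}.
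$$
The second term is what an uninformative feature would give, at its most favourable threshold, in place of the first.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, $B\ge p$ and $\Delta_j>0$. There are a fixed depth $d\le C\log(4/\Delta_j)$ and a number $\delta\ge c\Delta_j^C$ such that*
$$
\operatorname{pr}\big(\mathcal S_j\ge p^{-1+\delta}\big)\to1 ,
$$
*even if only splits at depth at most $d$ are counted. The constants $c,C>0$ depend only on $\xi$, $v$ and the law of $(U_t)$. The same holds when the weights are the multiplicities of an ordinary bootstrap sample.*

By (2.2), feature $j$ is then among the $O(p^{1-\delta}\log T)$ most frequently split features. A single forest thus has the sure screening property of Fan & Lv (2008) for all features with positive contrast.

The heuristic is as follows. Consider a node formed by a few splits on persistent uninformative features. Two consecutive observations are more likely to lie in it together than two distant ones. The variance of a split statistic in that node therefore involves the lag-one autocovariance of its summands, and $\Delta_j>0$ makes this variance larger for feature $j$. The best of $p$ competitors lies about $(2\log p)^{1/2}$ standard deviations from zero, where a small excess of variance multiplies the tail probability by a power of $p$. The proof has to handle the adaptive choice of the nodes. It must also show that the weights lead the forest to enough different nodes within one data set.

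The next result verifies the condition $\Delta_j>0$. From now on, $(\epsilon_t)$ is i.i.d., centred, independent of the other series, and has a finite eighth moment.

**Proposition 3.1.**

*(i) Let all $p$ features be independent refresh chains with parameter $\rho\in(0,1)$, and let $Y_t=f([X_t]_Q)+\epsilon_t$ with $f$ bounded and measurable. Then*
$$
\operatorname{var}(Y_0)\,\Delta_j\ge\rho^s(1-\rho)\,\mathbb E\operatorname{var}\{f([X_0]_Q)\mid[X_0]_{Q\setminus\{j\}}\}.
$$

*(ii) Under Assumption 3.1, let $Y_t=\phi(X_t^{(j)})\Psi_t+\epsilon_t$. Suppose that $(\Psi_t)$ is stationary and independent of $(X_t^{(j)})$, with $\mathbb E(\Psi_0\Psi_1)>0$. Suppose also that $\int_0^1\phi=0$ and that $\phi(z)$ has the sign of $z-1/2$. Then $\Delta_j>0$.*

The bound in (i) is positive whenever $f$ depends on feature $j$. For binary features the contrast is a multiple of a noisy influence, the type of quantity that Blanc et al. (2020) use as a replacement for the usual splitting criterion.

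Part (ii) covers the product of any fixed number of independent Gaussian AR(1) features with positive coefficient. It also allows $\Psi_t$ to be unobserved. For example, let $\phi$ be a sign function and let $\Psi_t=\pm1$ be a hidden symmetric regime with positive lag-one autocorrelation. Then $Y_t$ is exactly independent of the whole vector $X_t$ at every $t$, yet the forest picks out feature $j$ from the unordered sample.

### 3.4 Variable selection and consistency in high dimension

**Theorem 3.2.** *Suppose that Assumption 3.1 holds with groups of size one, and that $T\ge(\log p)^{22}$.*

*(i) If the core is geometrically $\beta$-mixing and $\Delta_j>0$ for every $j\in Q$, then Algorithm 1 satisfies $\operatorname{pr}(\hat Q=Q)\to1$.*

*(ii) In the model of Proposition 3.1(i), let $f$ be Lipschitz and depend on each of its $s\ge1$ arguments. Then $\operatorname{pr}(\hat Q=Q)\to1$. Let $\hat H_T$ be RF-RW refitted on the features in $\hat Q$, with $m_{\rm try}=1$, $k=\lceil T^{3/4}\rceil$ and $B=T$. For some $c>0$ depending only on $s$ and $\xi$,*
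$$
\sup_{x\in[0,1]^p}|\hat H_T(x)-f([x]_Q)|=O_P(T^{-c}).
$$

For this design, part (ii) needs no marginal-signal condition. The procedure does not use $s$, and the exponents in its cost and in the sample size needed for selection do not depend on $s$.

### 3.5 Necessity of serial dependence and random weights

**Theorem 3.3.** *Let the features be independent refresh chains with parameter $\rho\in[0,1)$. Let*
$$
Y_t=\prod_{j\in Q}g_{1/2}(X_t^{(j)})+\epsilon_t,\qquad s\ge2,
$$
*with nondegenerate Gaussian errors, and suppose that Assumption 3.1(v) holds.*

*(i) If $\rho=0$, then $\mathbb E\mathcal S_j=O(p^{-1}\log^2T)$ for every $j\in Q$, for any i.i.d. weights and any $B$.*

*(ii) If $\rho>0$, $\omega_t\equiv1$ and $B$ is at most polynomial in $p$, then for every fixed $d$, with probability tending to one, no tree splits on a feature of $Q$ at depth less than $d$.*

When $\rho>0$ and $v>0$, Theorem 3.1 applies to this model. Part (ii) therefore separates RF-RW from the unweighted forest: at fixed depth, feature sampling alone reaches too few nodes.

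## 4 Discussion

Under Assumption 3.1, serial dependence and random weights together let a greedy forest detect features that have no marginal signal. The ordinary bootstrap preserves this effect.

The results are asymptotic, and the exponent $\delta$ that we prove may be small. They describe what the forest does without modification; an analyst who uses the time order could estimate $\Delta_j$ directly at lower cost. The first forest is used only for selection, and we do not claim that its predictions are consistent. The proof does not cover $m_{\rm try}=p$, an unbounded number of lags of one series, or uninformative features with different laws.

---

# Supplementary Material

Section A contains two probability bounds. Sections B, C and D prove the results of Sections 3.3, 3.4 and 3.5.

We write $\Lambda=\log p$ and $C_0=\sum_{h\in\mathbb Z}r_h$. Constants $c,C$ may change from line to line. An event is *negligible* if its probability is $O(p^{-C})$ for every $C$.

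## A Supporting lemmas

We use three published facts.

**(F1)** For independent pairs $(A_i,B_i)$, the maximal correlation between $(A_i)_i$ and $(B_i)_i$ is the largest of the maximal correlations of the pairs (Witsenhausen, 1975).

**(F2)** Blocks of a process separated by gaps of length at least $\ell$ can be coupled with independent blocks of the same laws, so that each differs from its copy with probability at most $\beta(\ell)$ (Berbee, 1979). The $\beta$-coefficient of a vector of independent processes is at most the sum of their coefficients.

**(F3)** Let $u\to\infty$ and $u^{-2}\log\mathbb E\exp(ux^\top Z)\to x^\top\Sigma x/2$ for all $x$, with $\Sigma$ positive definite. Then, for every open set $O$,
$$
\liminf u^{-2}\log\operatorname{pr}(Z/u\in O)\ge-\inf_{z\in O}z^\top\Sigma^{-1}z/2 \tag{A.1}
$$
(Dembo & Zeitouni, 1998, Theorem 2.3.6).

Call a deterministic array $(y_t)_{t\le T}$ *regular* if $\max_t|y_t|\le T^{1/8}$ for large $T$ and $T^{-1}\sum_ty_t^4=O(1)$.

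**Lemma A.1.** *Take a fixed number of independent copies of $(U_t)$ and two independent weight sequences $\omega,\omega'$. Consider sums $Z=T^{-1/2}\sum_t(\varphi_t-\mathbb E\varphi_t)$, where $\varphi_t$ is a function of their values at time $t$ and*
$$
|\varphi_t|\le C(1+|y_t|)(1+\omega_t+\omega_t')
$$
*for a given regular array and a given $C$. Let $u\asymp\Lambda^{1/2}$.*

*(a) For fixed $x,y>0$, uniformly over such sums,*
$$
\operatorname{pr}(Z\ge yu)\le\exp[-u^2\{xy-x^2\operatorname{var}(Z)/2-o(1)\}].
$$

*(b) A vector of finitely many such sums whose covariance tends to a positive definite $\Sigma$ satisfies (A.1).*

*Proof.* Put $\ell=\lceil\Lambda^2\rceil$. Set $\varphi_t$ to zero when a weight at time $t$ exceeds $\ell$. This changes the uncentred sum only on a negligible event, and changes its mean and variance by $o(1)$.

Divide time into alternating long blocks of length $\ell^2$ and short blocks of length $\ell$. By (F1),
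$$
|\operatorname{cov}(\varphi_t,\varphi_{t'})|\le Cr_{t-t'}(1+|y_t|)(1+|y_{t'}|).
$$
By regularity and the Cauchy–Schwarz inequality, the variances of the normalized short blocks sum to $O(\ell^{-1/2})$. Since $\sum_{h\ge\ell}r_h\to0$, those of the long blocks sum to $\operatorname{var}(Z)+o(1)$. By (F2), outside a negligible event we may replace the blocks of each kind by independent copies.

Each normalized block is bounded by $C\ell^3T^{-3/8}=o(1/u)$. A centred variable $V$ with $|V|=o(1)$ satisfies $\log\mathbb Ee^V=\{1+o(1)\}\operatorname{var}(V)/2$. Hence, for each fixed real $x$, the log moment generating function at $xu$ is $x^2u^2\{\operatorname{var}(Z)+o(1)\}/2$ for the long blocks and $o(u^2)$ for the short blocks.

It follows that, for every $\varepsilon>0$, the sum of the short blocks exceeds $\varepsilon u$ in absolute value only on a negligible event. Chernoff's bound now gives (a), and (F3) gives (b). ∎

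A *box* is a set $A=\bigcap_l\{x^{(i_l)}\le c_l\}$ defined by a bounded number of uninformative features from distinct groups. Its volume is $\mu(A)=\prod_lc_l$.

**Lemma A.2.** *Let $(y_t)$ be regular, let $w_t=\omega_t$ or $w_t\equiv1$, and put*
$$
Z_A=T^{-1/2}\sum_ty_t\{w_tI(X_t\in A)-\mu(A)\}.
$$
*For every $C$ there is $K$ with the following property. For each fixed $\zeta\in(0,1]$ and large $T$, with probability at least $1-p^{-C}$,*
$$
|Z_A-Z_{A'}|\le K(\zeta\Lambda)^{1/2}
$$
*for all boxes $A,A'$ on the same features whose thresholds differ by at most $\zeta$. In particular, taking $\zeta=1$ gives $\sup_A|Z_A|\le K\Lambda^{1/2}$.*

*Proof.* Round the thresholds to multiples of $1/T$. There are $p^{O(1)}$ pairs of rounded boxes. By (F1), each relevant difference has variance $O(\zeta)$. Lemma A.1(a) shows that it exceeds $K(\zeta\Lambda)^{1/2}/2$ in absolute value with probability at most $p^{-cK^2}$, where $c$ does not depend on $\zeta$.

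The rounding error is at most a bounded number of terms
$$
T^{-1/2}\sum_t|y_t|\{w_tI(X_t^{(i)}\in J)+T^{-1}\},
$$
where $J$ is a grid interval. There are at most $pT$ such terms, each with mean and variance $o(1)$, so the same bound applies to them. A union bound with $K$ large completes the proof. ∎

## B Proofs of results in Section 3.3

Let $\pi_h(c)=\operatorname{pr}(U_h\le c\mid U_0\le c)=c+(1-c)\rho_h(c)$. Stationarity gives $1-\pi_2\le2(1-\pi_1)$, and hence $1-\rho_1\ge\rho_1-\rho_2$. Since $\rho_h\to0$, Assumption 3.1(iii) yields, for $c\in[\xi,1-\xi]$ and $\theta=1-\xi\varrho$,
$$
\varrho\le\rho_1(c)\le1-\varrho,\qquad \pi_1(c)\le\theta,\qquad \max\{c,\pi_h(c)\}\le\theta\pi_1(c)\quad(|h|\ge2). \tag{B.1}
$$

### B.1 Proof of Proposition 3.1

(i) Centre $f$, write $f_z$ for its restriction to $x^{(j)}=z$, and put $\bar f=\int f_z\,dz$. For a function $\varphi$ of the other $s-1$ features, let $q(\varphi)=\mathbb E\varphi(X_0)\varphi(X_1)$. Their transition operator is self-adjoint with spectrum $\{1,\rho,\dots,\rho^{s-1}\}$, so $q(\varphi)\ge\rho^{s-1}\mathbb E\varphi^2$. Conditioning on whether feature $j$ is refreshed gives
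$$
\begin{aligned}
\operatorname{var}(Y_0)\,\mathbb E(R_0R_1G_0G_1)&=\rho\textstyle\int q(f_z)\,dz+(1-\rho)\,q\big(\int g_{1/2}(z)f_z\,dz\big),\\
\operatorname{var}(Y_0)\,\mathbb E(R_0R_1)&=\rho\textstyle\int q(f_z)\,dz+(1-\rho)\,q(\bar f).
\end{aligned}
$$
Subtracting $\rho$ times the second line from the first leaves at least $\rho(1-\rho)\int q(f_z-\bar f)\,dz$. This proves (i).

(ii) Here $\phi g_{1/2}=-|\phi|$ and $\mathbb EY_0=0$. By (B.1),
$$
\operatorname{var}(Y_0)\Delta_j\ge\varrho\,\mathbb E(\Psi_0\Psi_1)\,\mathbb E|\phi(X_0^{(j)})\phi(X_1^{(j)})|>0. \qquad ∎
$$

### B.2 Covariances of the split statistics

Write $\Delta=\Delta_j\le2$ and $\hat R_t=R_t-T^{-1}\sum_{t'}R_{t'}$. Replacing $Y_t$ by $\hat R_t$ changes no split. Define
$$
\gamma(h)=\mathbb E(R_0R_h),\qquad\gamma_1(h)=\mathbb E(R_0R_hG_h),\qquad\gamma_2(h)=\mathbb E(R_0R_hG_0G_h).
$$
These are at most $1$ in absolute value, and $\gamma(0)=\gamma_2(0)=1$.

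For almost every path of the core, $(\hat R_t)$ is regular, $T^{-1}\sum_tG_t\to0$, and the empirical versions of these moments converge at every lag. We fix such a path and condition on it throughout. The unconditional theorem then follows by bounded convergence. Changing the sign of $G$ changes neither $\Delta$ nor any gain. By treating two subsequences separately, we may thus assume that
$$
\sum_t\hat R_tG_t\ge0. \tag{B.2}
$$

Consider functions $F=R\varphi+RG\psi$, where $\varphi,\psi$ are bounded functions of finitely many uninformative features from distinct groups. Put $\|F\|_2^2=\mathbb EF^2$, where the expectation includes the core, and
$$
Z(F)=T^{-1/2}\sum_t\hat R_t\big[\omega_t\{\varphi(X_t)+G_t\psi(X_t)\}-\mathbb E\varphi-G_t\mathbb E\psi\big].
$$
Writing $F(h)$ for the value of $F$ at time $h$, define
$$
[F,F']=\sum_{h\in\mathbb Z}\mathbb E\operatorname{cov}\{F(0),F'(h)\mid\text{core}\},\qquad
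\langle F,F'\rangle=v\,\mathbb E(FF')+[F,F'],
$$
and $\|F\|^2=\langle F,F\rangle$.

By (F1), the term at lag $h$ is at most $r_h\|F\|_2\|F'\|_2$ in absolute value, and its empirical version is $O(r_h)$. Hence $\operatorname{cov}\{Z(F),Z(F')\}\to\langle F,F'\rangle$. If the two statistics use independent weights, the limit is $[F,F']$. The form $[\cdot,\cdot]$ is positive semidefinite, since it is also the limit for constant weights. Therefore, with $r=C_0/(C_0+v)<1$,
$$
v\|F\|_2^2\le\|F\|^2\le(v+C_0)\|F\|_2^2,\qquad|[F,F']|\le r\|F\|\|F'\|. \tag{B.3}
$$
Put $b=(1-r)/(1+r)>0$. Orthogonality and projections below refer to $\langle\cdot,\cdot\rangle$.

Choose one representative feature from each group. Let $I=(i_1,\dots,i_d)$ be a tuple of distinct representatives. We define thresholds $c_1,c_2,\dots$ recursively. Given $c_1,\dots,c_a$, put
$$
A_a=\bigcap_{l\le a}\{x^{(i_l)}\le c_l\},\qquad\mu_a=\prod_{l\le a}c_l,\qquad P_a(h)=\prod_{l\le a}\pi_h(c_l).
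$$
For an uninformative feature $i$ outside the groups of $i_1,\dots,i_a$ and a centred function $\psi$, let
$$
F_a(i,\psi)=\mu_a^{-1/2}R\,I_{A_a}\,\psi(x^{(i)}).
$$
Then
$$
\|F_a(i,g_c)\|^2=v+\sum_h\gamma(h)P_a(h)\rho_h(c).
$$
Let $c_{a+1}$ maximize this continuous function of $c\in[\xi,1-\xi]$, and let $V_a\in[v,v+C_0]$ be the maximum. Neither depends on $I$. For feature $j$ at the node $A_d$, put
$$
F_*=\mu_d^{-1/2}RG\,I_{A_d},\qquad V_*=\|F_*\|^2=v+\sum_h\gamma_2(h)\{P_d(h)-\mu_d\}.
$$

Let $\Gamma\subset[\xi,1-\xi]$ be a finite set containing $c_1,\dots,c_d$. Define
$$
\mathcal H_a=\operatorname{span}\{F_{a-1}(i_a,g_c):c\in\Gamma\},\qquad
\mathcal H^I=\mathcal H_1+\dots+\mathcal H_d+\operatorname{span}\{F_*\}.
$$
The spaces $\mathcal H_a$ are mutually orthogonal, because each is centred in a feature that the earlier ones do not involve.

The next lemma constructs a direction $D_I$. A large deviation in this direction will force the tree to reach approximately $A_d$ and then to split on $j$.

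**Lemma B.1.** *There is $d\le C\log(4/\Delta)$ with the following property. Put*
$$
\lambda^2=\frac{V_d}{V_d+\Delta\xi^d}<1,\qquad c_*=\frac{v}{2(v+C_0)^{1/2}}.
$$
*For every $\Gamma$ there are $D_I\in\mathcal H^I$, equal up to relabelling of the features, such that $\|D_I\|^2\le d+\lambda^2$ and:*

*(i) $|\langle F_{a-1}(i_a,g_c),D_I\rangle|\le V_{a-1}^{1/2}-c_*|c-c_a|$ for $1\le a\le d$ and $c\in\Gamma$, with equality at $c=c_a$;*

*(ii) $\langle F_*,D_I\rangle\ge V_d^{1/2}$;*

*(iii) if $I$ and $I'$ share $m\ge1$ features, there are $D\in\mathcal H^I$ and $D'\in\mathcal H^{I'}$, of norm at most $(d+1)^{1/2}$, with*
$$
\tfrac12\|D_I-D\|^2+\tfrac12\|D_{I'}-D'\|^2+[D,D']\le m\big(\tfrac12-\tfrac b4\big).
$$

*Proof.* Constants in this proof depend only on $\xi$, $v$ and the law of $(U_t)$. In particular, they do not depend on $d$ or $\Gamma$.

*Step 1: excess variance.* By (B.1), $\mu_d\le\theta^dP_d(1)$ and $P_d(h)\le\theta^dP_d(1)$ for $|h|\ge2$. Telescoping the product gives
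$$
|P_d(h)-\mu_d|\le d\,r_h\,\theta^{d-1}P_d(1)/\xi\qquad(|h|\ge2).
$$
In $V_*-V_d$, lag $0$ contributes $-\mu_d$, and lags $\pm1$ together contribute at least $2\Delta P_d(1)-2\mu_d$. Thus
$$
V_*-V_d\ge(2\Delta-Cd\theta^d)P_d(1). \tag{B.4}
$$

*Step 2: correlation with earlier splits.* Let $e_a=\pm F_{a-1}(i_a,g_{c_a})/V_{a-1}^{1/2}$, with the sign chosen so that $\alpha_a=\langle F_*,e_a\rangle\ge0$. Let $\Pi_a$ be the projection onto $\mathcal H_a$, and put $\nu^2=\sum_a\|\Pi_aF_*-\alpha_ae_a\|^2$.

Put $\sigma_a=\{(1-c_a)\mu_d/\mu_a\}^{1/2}$. For a centred $\psi$, write
$$
m_h=\{1+vI(h=0)\}\,P_{a-1}(h)\,\mathbb E\psi(U_0)g_{c_a}(U_h).
$$
Independence of the features gives
$$
\langle F_{a-1}(i_a,\psi),F_*\rangle=\sigma_a\sum_h\gamma_1(h)m_h,\qquad
\langle F_{a-1}(i_a,\psi),F_{a-1}(i_a,g_{c_a})\rangle=\sum_h\gamma(h)m_h .
$$
Subtract $\sigma_a\gamma_1(0)$ times the second identity from the first. The term at lag $0$ cancels, and $|m_h|\le r_hP_{a-1}(1)\|\psi\|_2$ for $h\ne0$. By (B.3),
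$$
\|\Pi_aF_*-\sigma_a\gamma_1(0)F_{a-1}(i_a,g_{c_a})\|\le C\sigma_aP_{a-1}(1).
$$
Now $P_{a-1}(1)\le P_a(1)/\xi$, $P_a(1)\le\theta^a$ and $\mu_d/\mu_a\le\theta^{d-a}P_d(1)/P_a(1)$. Hence
$$
\|\Pi_aF_*\|\le C\sigma_a,\qquad \nu^2\le C\sum_a\frac{\mu_d}{\mu_a}P_a(1)^2\le Cd\theta^dP_d(1). \tag{B.5}
$$
Since $P_d(1)\ge\xi^d$, (B.4) and (B.5) show that, for every $d\ge C\log(4/\Delta)$,
$$
V_*-2\nu^2\ge V_d+\Delta\xi^d. \tag{B.6}
$$

*Step 3: the direction.* Set
$$
F_\perp=F_*-\sum_a\Pi_aF_*,\qquad e_0=\lambda F_\perp/V_*^{1/2},\qquad D_I=e_0+e_1+\dots+e_d .
$$
The summands are orthogonal and $\|e_0\|\le\lambda$. We have $\|F_\perp\|^2=V_*-\sum_a\alpha_a^2-\nu^2$ and $0\le\alpha_a\le V_*^{1/2}$. Therefore
$$
\langle F_*,D_I\rangle=\sum_a\alpha_a+\frac{\lambda\|F_\perp\|^2}{V_*^{1/2}}\ge\frac{\lambda(V_*-\nu^2)}{V_*^{1/2}}\ge\lambda(V_*-2\nu^2)^{1/2}\ge V_d^{1/2},
$$
which is (ii).

For $c<c'$, the correlation of $g_c$ and $g_{c'}$ lies between $0$ and $(c/c')^{1/2}\le1-(c'-c)/2$. So $\|g_c\pm g_{c'}\|_2^2\ge|c-c'|$. Polarization, (B.3) and the maximality of $V_{a-1}$ give
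$$
2|\langle F_{a-1}(i_a,g_c),F_{a-1}(i_a,g_{c_a})\rangle|\le2V_{a-1}-v|c-c_a|.
$$
Since $\Pi_aD_I=e_a$, this proves (i).

*Step 4: overlapping tuples.* Let $J$ be the positions in $I$ of the $m$ shared features, and let $E_J$ integrate out the unshared features. The value of $[F,F']$ is unchanged if the unshared features are integrated out of both arguments. We have $E_Je_a=0$ for $a\in\{1,\dots,d\}\setminus J$, and
$$
\|E_JF_*\|_2^2=\prod_{l\notin J}c_l,\qquad
\|E_J\Pi_aF_*\|_2^2\le C\,I(a\in J)\,\sigma_a^2\prod_{l<a,\ l\notin J}c_l\le C\,I(a\in J)\prod_{l\notin J}c_l .
$$
Hence $\|E_Je_0\|_2\le Cm(1-\xi)^{(d-m)/2}$.

For $\chi\in\{0,1\}$, take
$$
D=\sum_{a\ge1,\ a\notin J}e_a+\frac1{1+r}\sum_{a\in J}e_a+\chi e_0,
$$
and define $D'$ in the same way. Then $\|D_I-D\|^2\le mr^2/(1+r)^2+1-\chi$. Apply (B.3) to the two sums over shared positions, and apply $|[F,F']|\le C_0\|F\|_2\|F'\|_2$ to the integrated terms involving $e_0$. This gives
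$$
[D,D']\le\frac{mr}{(1+r)^2}+\chi Cm^2(1-\xi)^{(d-m)/2}.
$$
With the better choice of $\chi$, the left side of (iii) is at most
$$
\frac{m(1-b)}2+\min\{1,Cm^2(1-\xi)^{(d-m)/2}\}.
$$
The minimum is at most $mb/4$ when $m\ge4/b$. The same is true for all $m<4/b$ once $d$ exceeds a constant. This proves (iii). ∎

### B.3 An event that forces a split on feature $j$

Fix $d$ and $\lambda$ as in Lemma B.1, and put
$$
\delta=\frac{1-\lambda^2}4,\qquad\eta=\min\Big\{\frac b4,\frac\delta{d+1}\Big\},\qquad u=\{2(1+\eta)\Lambda\}^{1/2}.
$$
Then $\delta\ge c\Delta\xi^d\ge c\Delta^C$.

Let $\Omega$ be the event of Lemma A.2 for boxes with at most $d+1$ features, both choices of $w$, the arrays $y\in\{\hat R,\hat RG,1,G\}$, and $\zeta\in\{1,\zeta_0,\dots,\zeta_d\}$. The $\zeta_a$ are chosen below, which is legitimate because $K$ does not depend on them. We take $K$ so large that $\operatorname{pr}(\Omega^c)=O(p^{-d-3})$.

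For a box $A$ and an uninformative feature $i$ from a further group, put
$$
N(A,i,c)=\frac{Z\{RI_Ag_c(x^{(i)})\}}{u\,\mu(A)^{1/2}},\qquad N_*(A)=\frac{Z(RGI_A)}{u\,\mu(A)^{1/2}}.
$$
Restrict all thresholds to $[\xi/2,1-\xi/2]$. On $\Omega$ the following hold uniformly.

1. The number of observations in $A$, and their total weight, are $T\{\mu(A)+o(1)\}$. The split of feature $j$ at $1/2$ halves both, up to $o(T)$.

2. $N$ and $N_*$ are bounded. Moving all thresholds by at most $\zeta_a$ changes them by at most $K'\zeta_a^{1/2}$, where $K'$ does not depend on $\zeta_a$.

3. Since $\sum_t\hat R_t=0$, we have $S_A=O(uT^{1/2})$. By (2.1), the split of $A$ on feature $i$ at $c$ has $\mathcal I^{1/2}/u=|N(A,i,c)|+o(1)$.

4. The split of $A$ on feature $j$ at $1/2$ has $\mathcal I^{1/2}/u\ge N_*(A)-o(1)$. Indeed, the centring term omitted from $Z(RGI_A)$ is nonnegative by (B.2).

Choose $\zeta_d\le\xi/2$ with $K'\zeta_d^{1/2}\le\eta v^{1/2}/20$. Then choose successively $\zeta_{a-1}\le\zeta_a/2$ with $10K'\zeta_{a-1}^{1/2}\le c_*\zeta_a$. Let $\Gamma$ be a grid on $[\xi,1-\xi]$ of mesh at most $\zeta_0/2$, containing the endpoints and $c_1,\dots,c_d$. Finally choose $\tau>0$ with
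$$
\tau(v+C_0)^{1/2}\le K'\zeta_0^{1/2},\qquad\tau':=\tau(d+1)^{1/2}\le\eta/20 .
$$

For each tuple $I$ define three events.

- $\mathcal E_I$ is the event that $|Z(F)-u\langle F,D_I\rangle|\le\tau u\|F\|$ for all $F\in\mathcal H^I$.

- $\mathcal B_I$ is the event that $|N(A_a,i,c)|>(1-\eta/4)V_a^{1/2}$ for some $0\le a\le d$, some $c\in\Gamma$ and some uninformative $i$ outside the groups of $I$.

- $\mathcal C_I$ concerns the candidate sets at the first $d+1$ nodes of the leftmost path. Among the features in $Q$ or in the groups of $I$, the $a$th set contains exactly $i_a$ for $a\le d$, and the last contains exactly $j$.

The event $\mathcal C_I$ is independent of the data and the weights. Since $\kappa\in(0,1)$ and the groups are bounded, $\operatorname{pr}(\mathcal C_I)\ge c_0>0$.

**Lemma B.2.** *For large $T$, on $\mathcal C_I\cap\mathcal E_I\cap\mathcal B_I^c\cap\Omega$, the leftmost path splits successively on $i_1,\dots,i_d,j$.*

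*Proof.* Let $a\le d$. Suppose that the first $a-1$ splits are on $i_1,\dots,i_{a-1}$, with thresholds within $\zeta_{a-1}$ of $c_1,\dots,c_{a-1}$. Put $e=K'\zeta_{a-1}^{1/2}$, and call $\mathcal I^{1/2}/u$ the score of a split.

By statement 1, every admissible threshold is within $\zeta_0$ of $\Gamma$, and $i_a$ has an admissible threshold within $\zeta_0$ of $c_a$. By statements 2 and 3 and Lemma B.1(i), that split scores at least $V_{a-1}^{1/2}-2e-o(1)$. Every other candidate feature scores at most $(1-\eta/4)V_{a-1}^{1/2}+e+o(1)$. Since $3e<\eta v^{1/2}/4$, the tree chooses $i_a$.

Let $c'\in\Gamma$ be within $\zeta_0$ of the chosen threshold. The chosen score is at most $V_{a-1}^{1/2}-c_*|c'-c_a|+2e+o(1)$. Thus $|c'-c_a|\le5e/c_*\le\zeta_a/2$, and the chosen threshold is within $\zeta_a$ of $c_a$. This completes the induction.

At depth $d$, put $e=K'\zeta_d^{1/2}$. The split of $j$ at $1/2$ is admissible. By statement 4 and Lemma B.1(ii), it scores at least $V_d^{1/2}-2e-o(1)$. The same comparison shows that $j$ is chosen. ∎

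### B.4 Proof of Theorem 3.1

Let $\varpi$ be the probability, given the data, that a tree splits its leftmost node at depth $d$ on feature $j$. The events in Lemma B.2 are disjoint for different $I$. Hence
$$
\varpi\ge c_0\Big[W-\sum_I\operatorname{pr}(\mathcal E_I\cap\mathcal B_I\mid\text{data})-p^d\operatorname{pr}(\Omega^c\mid\text{data})\Big],
\qquad W=\sum_I\operatorname{pr}(\mathcal E_I\mid\text{data}). \tag{B.7}
$$

*Mean of $W$.* Apply Lemma A.1(b) in an orthonormal basis of $\mathcal H^I$. The probability $q_T=\operatorname{pr}(\mathcal E_I)$, which does not depend on $I$, satisfies
$$
q_T\ge\exp[-u^2\{\|D_I\|^2/2+o(1)\}]. \tag{B.8}
$$
The number of tuples is of order $p^d$, so
$$
\mathbb EW\ge p^{\,d-(1+\eta)(d+\lambda^2)-o(1)}\ge p^{-1+3\delta-o(1)} .
$$

*Competitors.* Let $F=\pm F_a(i,g_c)/V_a^{1/2}$ correspond to one of the $O(p)$ inequalities defining $\mathcal B_I$, and put $y=1-\eta/4$. Then $\|F\|\le1$ and $\langle F,D_I\rangle=0$. On $\mathcal E_I\cap\{Z(F)>yu\}$,
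$$
Z(D_I+yF)\ge u(\|D_I\|^2+y^2-\tau').
$$
By Lemma A.1(a) with $x=1$ and (B.8), this event has probability at most
$$
q_T\,p^{-(1+\eta)(y^2-2\tau')+o(1)}\le q_T\,p^{-1-\eta/8}.
$$
Therefore $\operatorname{pr}(\mathcal E_I\cap\mathcal B_I)=o(q_T)$. Both subtracted terms in (B.7) thus have expectation $o(\mathbb EW)$.

*Variance of $W$.* The summand indexed by $I$ depends only on the features in $I$, so summands with disjoint tuples are independent.

Suppose that $I$ and $I'$ share $m\ge1$ features. The expected product of their summands is $\operatorname{pr}(\mathcal E_I\cap\mathcal E'_{I'})$, where $\mathcal E'_{I'}$ and $Z'$ use an independent weight sequence. Take $D,D'$ from Lemma B.1(iii). On this event,
$$
Z(D)+Z'(D')\ge u\{\langle D,D_I\rangle+\langle D',D_{I'}\rangle-2\tau'\}.
$$
The variance of the left side tends to $\|D\|^2+\|D'\|^2+2[D,D']$. Use Lemma A.1(a) with $x=1$ and the identity
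$$
2\langle D,D_I\rangle-\|D\|^2=\|D_I\|^2-\|D_I-D\|^2 .
$$
Together with (B.8), they give
$$
\begin{aligned}
\operatorname{pr}(\mathcal E_I\cap\mathcal E'_{I'})
&\le\exp\big[-u^2\{\|D_I\|^2-m(\tfrac12-\tfrac b4)-2\tau'-o(1)\}\big]\\
&\le q_T^2\,p^{(1+\eta)\{m(1-b/2)+4\tau'\}+o(1)}\le q_T^2\,p^{\,m-mb/8}.
\end{aligned}
$$
There are $O(p^{2d-m})$ such pairs. Hence $\operatorname{var}(W)=O(p^{-b/8})(\mathbb EW)^2$.

*Conclusion.* The inequalities of Chebyshev and Markov, applied to (B.7), give $\varpi\ge p^{-1+2\delta}$ with probability tending to one. Given the data, the trees are i.i.d. Since $B\ge p$, at least a fraction $\varpi/2$ of them contain the required split, with probability tending to one. The split node holds at least $\xi^dT$ observations. Thus
$$
\mathcal S_j\ge\xi^dp^{-1+2\delta}/2\ge p^{-1+\delta}.
$$

*Bootstrap weights.* Draw an infinite sequence of uniform indices. Let $\omega^{\rm b}$ count the first $T$ of them. Let $\omega$ count the first $T'$, where $T'$ is an independent Poisson variable with mean $T$. Then the $\omega_t$ are i.i.d. Poisson with mean one, and the argument above applies to them.

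Outside a negligible event, $|T-T'|\le T^{1/2}\Lambda$. Given the data, boxes cut out $p^{O(1)}$ subsets of the sample. For each of the four arrays $y$, Hoeffding's inequality therefore gives, outside a negligible event and uniformly in $A$,
$$
\sum_t(\omega_t^{\rm b}-\omega_t)y_tI(X_t\in A)=\frac{T-T'}T\sum_ty_tI(X_t\in A)+O(T^{3/8}\Lambda^{3/2}).
$$
On $\Omega$, the right side equals $(1-T'/T)\mu(A)\sum_ty_t+o(T^{1/2})$.

The first term is $o(T)$ for $y=1$ and $y=G$, and it vanishes for $y=\hat R$. For $y=\hat RG$, it multiplies the nonnegative centring term by $2-T'/T>0$. Statements 1–4 of Section B.3 thus hold for the bootstrap tree, with $N$ and $N_*$ computed from $\omega$. After removing the negligible events from $\Omega$, Lemma B.2 and the rest of the proof are unchanged. ∎

## C Proofs of results in Section 3.4

### C.1 Proof of Theorem 3.2(i)

By (F2), the segments can be replaced by independent copies, with error probability at most $CMpe^{-cn}\to0$. For large $T$ we have $a_0\log n\le\Lambda\le n^{1/20}$, so Theorem 3.1 applies to each segment.

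Each $j\in Q$ passes the threshold $\Lambda^3/p$ in a given segment with probability tending to one. By Markov's inequality, it passes in at least half of them with probability tending to one.

The uninformative features are exchangeable. By (2.2), each has $\mathbb E\mathcal S_i\le C\Lambda/p$, so it passes in a given segment with probability at most $C\Lambda^{-2}$. It is therefore selected with probability at most $2^M(C\Lambda^{-2})^{M/2}=o(1/p)$. A union bound completes the proof. ∎

### C.2 Proof of Theorem 3.2(ii)

Proposition 3.1(i) and part (i) give $\operatorname{pr}(\hat Q=Q)\to1$. It suffices to study the forest fitted on $Q$.

Condition on the errors. Apply Lemma A.2 to the $s$ informative chains, with $p$ replaced by $T$ and with $y_t=1$ or $y_t=\epsilon_t$. By inclusion–exclusion, with probability tending to one, the three quantities
$$
|T^{-1}\#A-\mu(A)|,\qquad|T^{-1}W_A-\mu(A)|,\qquad\Big|T^{-1}\sum_{X_t\in A}\omega_t\epsilon_t\Big|
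$$
are at most $T^{-1/3}$ for all rectangles $A\subseteq[0,1]^s$ and all trees. Fix data and weights with this property.

Every node has volume at least $T^{-1/4}/2$, so ratios of counts agree with ratios of volumes up to $O(T^{-1/12})$. Each split therefore multiplies one side length by at most $1-\xi/2$. A node with at least $3k$ observations has an admissible split on every feature, near the middle of the corresponding side. Hence every leaf has depth at least $c\log T$.

For a fixed $x$, the features at the first $\lfloor c\log T\rfloor$ nodes of its path are i.i.d. uniform. The expected diameter of its leaf is thus at most
$$
s\{1-\xi/(2s)\}^{\lfloor c\log T\rfloor}=O(T^{-c'}).
$$
The observed feature values divide $[0,1]^s$ into at most $(T+1)^s$ cells, each contained in one leaf of every tree. By Hoeffding's inequality over the $T$ independent trees and a union bound over the cells, the average leaf diameter is $O_P(T^{-c'}+T^{-1/4})$, uniformly in $x$.

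Finally, each tree differs from $f$ at $x$ by at most a constant times its leaf diameter, plus $O(T^{-1/12})$. Averaging over the trees proves the claim. ∎

## D Proofs of results in Section 3.5

### D.1 Proof of Theorem 3.3(i)

We use a coupling and symmetry argument of the kind introduced by Tan et al. (2024). Fix distinct $j,j'\in Q$. Grow a second tree with the same weights, candidate sets and tie-breaking priorities, but delete $j'$ from every candidate set.

When $\rho=0$, the responses are independent of the remaining $p-1$ features, and these features are exchangeable. By (2.2), the expected split frequency of $j$ in the second tree is at most $\xi^{-1}\log T/(p-1)$.

The two trees agree along any path until the original tree splits on $j'$. So the same bound holds for the expected fraction of observations whose path in the original tree first meets $Q$ at $j$. Summing over $j\in Q$, the expected fraction whose path meets $Q$ is $O(p^{-1}\log T)$. A path has at most $\xi^{-1}\log T$ splits, which gives the result. ∎

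### D.2 Proof of Theorem 3.3(ii)

Identify each node with its set of time indices. Nodes at depth at most $d$ have at least $\xi^dT$ elements. For any set $A$ of this size, let $\bar Y_A$ be its mean response and put $b_t=(Y_t-\bar Y_A)I(t\in A)$.

Almost surely, for large $T$ and uniformly in $A$, we have $|\bar Y_A|\le C$ and $T^{-1}\sum_tb_t^2\ge c$. The second bound follows from the ergodic Glivenko–Cantelli theorem and the continuity of the law of $Y_0$. By (2.1), an admissible split has gain between constant multiples of $T^{-1}(\sum_{t\in L}b_t)^2$. Put $\ell=\lceil\Lambda^2\rceil$.

*Step 1: every node has many strong competitors.* Consider a possible node at depth less than $d$, defined by uninformative features. Condition on those features and on the core. For any other uninformative feature $i$, the variance of $T^{-1/2}\sum_tb_tg_{1/2}(X_t^{(i)})$ is bounded above and away from zero. This is because the eigenvalues of the matrix $(\rho^{|t-t'|})$ lie between $(1-\rho)/(1+\rho)$ and its reciprocal.

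Apply Lemma A.1(b) along subsequences on which this variance converges. For a small constant $c$, the statistic exceeds $c\Lambda^{1/2}$ with probability at least $p^{-1/3}$, uniformly over nodes. By Lemma A.1(a), the split at $1/2$ is inadmissible with probability at most $p^{-1}$.

These features are independent, and there are at most $d(2pT)^d$ possible nodes. The binomial Chernoff bound now shows that, with probability tending to one, every such node has at least $\ell$ uninformative features with an admissible gain of at least $c\Lambda$.

*Step 2: few nodes are reachable.* At each node, rank the uninformative features by their best admissible gain. Starting from the root, let $\mathcal N$ contain all nodes at depth less than $d$ obtained by repeatedly using the best split of one of the top $\ell$ features. Distinct partitions have distinct gains almost surely, so ties do not affect this definition. The family $\mathcal N$ depends only on the responses and the uninformative features, and $|\mathcal N|\le d(2\ell)^d$.

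A candidate set misses the top $\ell$ features with probability at most $(1-\kappa/2)^\ell$, which is negligible. With probability tending to one, this happens at none of the at most $B2^d$ nodes under consideration. The first split on $Q$ along any path must then occur at a node of $\mathcal N$ and have gain at least $c\Lambda$.

*Step 3: informative features have small gains on $\mathcal N$.* Condition on the errors, the uninformative features, the sequence of parities, and the refresh times of the informative features. This determines $\mathcal N$ and each array $(b_t)$. The times at which all $s$ informative features are refreshed cut the series into conditionally independent cycles.

Each $X_t^{(j)}$, $j\in Q$, is conditionally uniform. Indeed, reflecting the paths of two informative features about $1/2$ preserves the conditioning, and the distances from $1/2$ are independent of the signs. Hence
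$$
S(z)=\sum_tb_tI(X_t^{(j)}\le z)
$$
has conditional mean $z\sum_tb_t=0$. It is a sum of independent contributions $S_l(z)$ from the cycles. The total variation of $S_l$ is at most $m_l=\sum_{t\in\text{cycle }l}(|Y_t|+C)$. Cycle lengths are geometric, so $m^2:=\sum_lm_l^2=O_P(T)$.

For $z<z'$, the sum $\sum_l\{S_l(z')-S_l(z)\}^2$ is bounded by the increment over $(z,z']$ of a nondecreasing function with total increase at most $m^2$. The curve $z\mapsto(S_l(z))_l$ can therefore be covered by $1+\varepsilon^{-2}$ balls of radius $\varepsilon m$. Symmetrization and Dudley's entropy bound give $\mathbb E\sup_z|S(z)|\le Cm$. The bounded differences inequality then gives
$$
\operatorname{pr}\Big\{\sup_z|S(z)|>(C+x)m\Big\}\le e^{-x^2/2};
$$
see Boucheron et al. (2013) for these inequalities.

For any fixed $K$, on $\{m^2\le KT\}$, a gain of $c\Lambda$ at a given node thus has conditional probability at most $p^{-c'}$, with $c'=c'(K)>0$. Since $s|\mathcal N|p^{-c'}\to0$ and $K$ is arbitrary, the proof is complete. ∎
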